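\documentclass[onecolumn,pre]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\Tr}{\mathop\mathrm{Tr}}
\renewcommand{\Im}{\mathop\mathrm{Im}}
\newcommand{\Lip}{\mathop\mathrm{Lip}}
\newcommand{\diag}{\mathop\mathrm{diag}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Cau}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle#1\rangle}
\newcommand{\defn}{\textit}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{Spectra of random networks at near-optimal resolution:\\
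arbitrary bounded degrees of at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Message passing predicts the spectral density of a large configuration model network, and the prediction is normally tested against eigenvalues smoothed over a fixed width. We ask how small that width can be. Consider networks of $n$ nodes whose degrees are bounded and at least three, with degree frequencies converging at a polynomial rate. For every $\kappa>0$ we prove that the prediction survives down to width $n^{-1+\kappa}$, in two senses. At almost every fixed energy, the Lorentzian-smoothed density of a single network is with high probability asymptotically at least the predicted density. And outside a set of energies of vanishing length, any kernel estimate of the density, including a plain count of eigenvalues, agrees asymptotically with the prediction. The exponent $-1$ cannot be improved. The degrees need not be large or nearly equal, and nothing is assumed about localization of the eigenvectors. The proof attaches an absorbing lead to a node and moves it along a nonbacktracking walk until its position is effectively random.
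\end{abstract}

\maketitle

\section{Introduction}
The eigenvalues of the adjacency matrix carry much of what is known about the structure of a network and the behavior of linear processes on it. For sparse networks their density is usually computed by message passing, also called the cavity method~\cite{DGMS03,Kuhn08,RCKT08}. Newman, Zhang, and Nadakuditi~\cite{NZN19} gave an elementary derivation of the method by counting closed walks on a tree. They compared its output, at a Lorentzian width of $0.01$, with the eigenvalues of single configuration model networks of $10\,000$ nodes, and found excellent agreement.

The agreement is better than the derivation explains. To resolve a width~$\eta$ one must count walks of length about~$1/\eta$, whereas a random network of $n$ nodes looks like a tree only to a distance of order~$\log n$. It is therefore natural to ask at what resolution the tree calculation stops describing the network. It must fail below $\eta=1/n$, the typical spacing of the eigenvalues. In this paper we show that, for bounded degrees of at least three and at almost all energies, it does not fail much earlier: it holds down to $\eta=n^{-1+\kappa}$ for every $\kappa>0$. We prove a lower bound at almost every fixed energy, and matching upper and lower bounds outside a set of energies whose length tends to zero.

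Results of this kind are called local laws, and there is a large literature on them. For graphs with independent edges and growing degrees they were proved by Erd\H{o}s~\textit{et al.}~\cite{EKYY13}, by He~\textit{et al.}~\cite{HKM19} down to degrees of order~$\log n$, and by Adlam and Che~\cite{AC15} for unequal expected degrees. At bounded degree, Bauerschmidt~\textit{et al.}~\cite{BHY19} and Huang and Yau~\cite{HY24} reached nearly the eigenvalue spacing for random regular graphs, with two-sided estimates at each energy. In that case all messages are equal, and in the bulk of the spectrum they stay away from the real axis. When the degrees are bounded but unequal the messages remain random, and they may collapse onto the axis. Here Bordenave and Lelarge~\cite{BL10} proved convergence of the spectrum at fixed resolution, and later work has concentrated on the limiting measure (see~\cite{Bordenave25} for a survey). Salez~\cite{Salez20} described its atoms, Arras and Bordenave~\cite{AB23} found extended states when the degrees are concentrated, and Bordiga~\textit{et al.}~\cite{BCS26} showed that its density is positive almost everywhere in the band. We use one step of the last of these papers as an input. To our knowledge no local law near the eigenvalue spacing has been proved for the configuration model with bounded, unequal degrees.

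The main obstacle is that, if the eigenvectors are localized, the density at resolution~$\eta$ comes from a fraction of order~$\eta$ of the nodes. That is far smaller than the error in the message passing equations. We get around this by attaching an absorbing lead to a node, which makes its spectral density a smooth function of the messages. We then move the lead away one edge at a time, and show that each move loses only a tiny \emph{fraction} of the expected density. After $\log^2n$ moves the lead could be almost anywhere in the network, and so no longer matters.

Several of our tools are borrowed. The replacement of complex messages by Cauchy variables appears in Miller and Derrida~\cite{MD94}, and the two-dimensional Fourier form of the equations in Klein~\cite{Klein98}. Local resampling by switchings comes from~\cite{BKY17,BHY19}, and our concentration argument is a form of Stein's method~\cite{Chatterjee07}. Local laws based on an equation for a distribution were proved for heavy-tailed matrices by Bordenave and Guionnet~\cite{BG13}. The lead plays the part of Wegner's spectral averaging~\cite{Wegner81}, and its motion is reminiscent of the transfer operators of Kunz and Souillard~\cite{KS80}.

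The paper is organized as follows. Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:tree} studies the distribution of the messages on the infinite tree, and Section~\ref{sec:finite} derives an approximate equation for their distribution on a finite network. Section~\ref{sec:lead} contains the argument with the moving lead, and Section~\ref{sec:descent} completes the proofs. Section~\ref{sec:example} gives an example and Section~\ref{sec:concs} our conclusions.

\section{Spectral density of the configuration model}
\label{sec:model}
Fix a degree distribution $p_d$ on $\{3,\ldots,K+1\}$ with $p_{K+1}>0$. Its excess degree distribution $q_k\propto(k+1)p_{k+1}$ lives on $\{2,\ldots,K\}$. We write $f(x)=\sum_kq_kx^k$ and $\bar q=f'(1)\ge2$.

The network $\cG$ has $n$ nodes with degrees between $3$ and $K+1$. The fraction with degree~$d$ is $p_d+\Ord(n^{-b})$ for some $b>0$. Each node has as many stubs as its degree, and the $N$ stubs are paired uniformly at random. We write $v(s)$ for the node of a stub~$s$ and $\bar s$ for its partner. The adjacency matrix~$A$, in which a self-loop counts twice, has eigenvalues $\lambda_1,\ldots,\lambda_n$. For $z=E+\ii\eta$ in the upper half-plane~$\HH$, the smoothed spectral density is
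\begin{equation}
\rho_n(z)={1\over n\pi}\Im\Tr(A-z)^{-1}
 ={1\over n}\sum_{j=1}^n{\eta/\pi\over(\lambda_j-E)^2+\eta^2}.
\end{equation}

Let $g=g(z)$ be the root entry of the resolvent of a Galton--Watson tree with offspring distribution~$q$. It satisfies the message passing equation
\begin{equation}
g=-{1\over z+g_1+\dots+g_k},
\label{eq:mp}
\end{equation}
where $k$ has distribution $q$ and the $g_i$ are independent copies of~$g$. (In the notation of~\cite{NZN19}, $g=-zh$.) The prediction for the density is
\begin{equation}
\rho(z)={1\over\pi}\sum_dp_d\,\Ex\Im{-1\over z+g_1+\dots+g_d}.
\label{eq:rho}
\end{equation}
This is the Lorentzian smoothing of a probability measure $\mu$ on $[-2\sqrt K,2\sqrt K]$, and the eigenvalue distribution of $\cG$ converges weakly to $\mu$ in probability~\cite{BL10}. We call the interior of this interval the \defn{band}, and write $\rho(E)$ for the density of the absolutely continuous part of~$\mu$. For almost every $E$ in the band, $\rho(E+\ii\eta)\to\rho(E)$ as $\eta\to0$, and $\rho(E)>0$~\cite{BCS26}.

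\begin{theorem}
\label{thm:lower}
For the model above, almost every $E$ in the band has the following property. For each $\kappa\in(0,1)$ there is $c>0$ such that, for large~$n$, with probability at least $1-n^{-c}$,
\begin{equation}
\rho_n(E+\ii\eta)\ge\rho(E+\ii\eta)-e^{-c\sqrt{\log n}}
\qquad\mbox{for all }n^{-1+\kappa}\le\eta\le1.
\end{equation}
\end{theorem}

Because the total number of eigenvalues is fixed, a lower bound at almost all energies forces an upper bound at most of them.

\begin{theorem}
\label{thm:law}
For the model above, let $\kappa\in(0,1)$, and let $\eta_n\to0$ with $\eta_n\ge n^{-1+\kappa}$. Let $J$ be any probability density on the real line and put
\begin{equation}
\hat\rho_n(E)={1\over n\eta_n}\sum_{j=1}^nJ\Bigl({E-\lambda_j\over\eta_n}\Bigr).
\end{equation}
Then, in probability,
\begin{equation}
\int(\rho-\hat\rho_n)_+\,\dd E\to0,\qquad\int_B|\hat\rho_n-\rho|\,\dd E\to0,
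\label{eq:law}
\end{equation}
where $B$ is any compact set to which the singular part of $\mu$ gives no mass. In particular, for every $\delta>0$ the length of the set of energies $E$ in the band at which
\begin{equation}
\bigl|\#\{j:E\le\lambda_j\le E+\eta_n\}-n\eta_n\rho(E)\bigr|>\delta\,n\eta_n\rho(E)
\label{eq:count}
\end{equation}
tends to zero in probability.
\end{theorem}

The condition on $B$ is necessary, since $\mu$ may have atoms~\cite{Salez20}. The exponent $-1$ is optimal: if $n\eta_n\to0$, the windows that contain any eigenvalue at all have vanishing total length. Both theorems also hold for uniformly random simple graphs with the given degrees, because $\cG$ is simple with probability bounded away from zero.

\section{Distribution of the messages}
\label{sec:tree}
We regard $\TT=\mathbb{R}\cup\{\infty\}$ as the boundary circle of $\HH$, with the chordal distance $|w-w'|/\jb{w}\jb{w'}$, where $\jb{w}=(1+|w|^2)^{1/2}$. The inversion $x\mapsto-1/x$ is an isometry. For a signed measure $\delta$ on $\TT$ and $0<r\le1$ we define its norm at resolution~$r$ by
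\begin{equation}
\|\delta\|_r=\sup\{\delta(F):|F|\le1,\ \Lip F\le1/r\}.
\end{equation}

Let $\Cau_w$ be the Cauchy distribution with density $\pi^{-1}\Im(x-w)^{-1}$, and the point mass at $w$ if $w$ is real. Then $\Cau_w(F)$ is the harmonic extension of $F$ to the point $w$. It is H\"older continuous in $w$ with exponent $\frac12$ when $F$ is Lipschitz. Also $\Cau_w*\Cau_{w'}=\Cau_{w+w'}$, and inversion carries $\Cau_w$ to $\Cau_{-1/w}$.

We summarize the law of $g$ by the measure $\nu=\nu_z=\Ex\,\Cau_g$. By Eq.~\eqref{eq:mp} it solves $\nu=\cT\nu$, where $\cT\alpha$ is the image of $\sum_kq_k\,\Cau_z*\alpha^{*k}$ under inversion. We put
\begin{equation}
\sigma=\sum_kq_k\,\Cau_z*\nu^{*k},\qquad
\lambda=\sum_kkq_k\,\Cau_z*\nu^{*(k-1)},\qquad
LF(x)=\int F\Bigl({-1\over x+y}\Bigr)\lambda(\dd y),
\end{equation}
and use the same letter for a measure and its density on the line. Thus $\sigma$ is the image of $\nu$ under inversion. The derivative of $\cT$ at $\nu$ is $\delta\mapsto\delta L$, where $(\delta L)(F)=\delta(LF)$. Finally, let $\phi(t)=\Ex e^{\ii tg}$ for $t\ge0$, which is the characteristic function of~$\nu$, and let $\eta_*=2\sqrt K$.

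\begin{proposition}
\label{prop:tree}
For almost every $E$ in the band the following hold uniformly in $0<\eta\le\eta_*$.

(a) The function $\phi$ is bounded in the Schwartz space of $[0,\infty)$. The densities of $\nu$ and $\sigma$ with respect to $\Cau_\ii$ are bounded away from zero and have bounded derivatives of every order on~$\TT$.

(b) For all $\delta$ and $0<r\le1$ we have $\|\delta L\|_r\le C\|\delta\|_r$ and $\|\delta\|_r\le C\|\delta-\delta L\|_r$.
\end{proposition}

\subsection{Smoothness}
We prove part (a) uniformly in any cone $\{E'+\ii\eta:|E'-E|\le a\eta,\ 0<\eta\le\eta_*\}$. Our input is the following result of Bordiga \textit{et al.}~\cite[Lemmas 3.1 and 4.5]{BCS26}. For almost every $E$ in the band, the boundary value $g(E+\ii0)$ exists and is finite almost surely. Moreover, either it has positive imaginary part almost surely, or it is real almost surely and its law dominates a nonzero absolutely continuous measure.

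In both cases the singular mass $s$ of $\nu_E=\Ex\,\Cau_{g(E+\ii0)}$ is less than one. A convolution is absolutely continuous as soon as one factor is, so $s\le f(s)\le s^2$ and hence $s=0$. Now $\nu_z$ is the Poisson integral of $E\mapsto\nu_E$, which on the band is a bounded function with values in~$L^1$. At its Lebesgue points $\nu_z\to\nu_E$ in total variation within cones. Fix such an $E$, and take it to be transcendental. By the Riemann--Lebesgue lemma, for every $\vartheta>0$ there is a $T$ with
\begin{equation}
|\phi(t)|\le\vartheta\qquad\mbox{for }t\ge T
\label{eq:RL}
\end{equation}
throughout the cone. (For $z$ in a compact subset of $\HH$ the message $g$ stays in a compact subset of~$\HH$, so there $\phi$ is automatically bounded in Schwartz space.)

Let $\psi(t)=e^{\ii zt}f(\phi(t))=\Ex e^{-\ii t/g}$. Regard $\phi$, $\psi$, and their $t$-derivatives as functions of $y\in\mathbb{R}^2$ through $t=|y|^2/2$. The unitary Fourier transform $\mathcal{F}$ carries $e^{-\ii t/g}$ to $-\ii ge^{\ii tg}$, so
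\begin{equation}
\mathcal{F}\psi=-\phi',\qquad\mathcal{F}\psi'=-\phi.
\label{eq:fourier}
\end{equation}
With $\|\cdot\|$ the norm of $L^2(\mathbb{R}^2)$, this gives
\begin{equation}
\|\phi\|=\|\psi'\|\le|z|\|\psi\|+\bar q\|\phi'\|=(|z|+\bar q)\|\psi\|.
\end{equation}
Since $|\psi|\le|\phi|^2$, Eq.~\eqref{eq:RL} gives $\|\psi\|\le\vartheta\|\phi\|+C_T$. Taking $\vartheta$ small shows that $\|\phi\|$ is bounded. So is $\sup|\phi'|\le\int|\psi|\le\|\phi\|^2$.

Next fix an integer $m\ge1$ and define
\begin{equation}
\mathsf{D}(\phi)=\|\jb{y}^m\phi\|+\|\jb{y}^m\phi'\|,\qquad
\mathsf{S}(\phi)=\|\phi\|_{H^m}+\|\phi'\|_{H^m}.
\end{equation}
By Eq.~\eqref{eq:fourier}, $\mathsf{S}(\phi)=\mathsf{D}(\psi)$ and $\mathsf{D}(\phi)=\mathsf{S}(\psi)$. Because $f$ has a double zero at the origin, $\mathsf{D}(\psi)$ and $\mathsf{D}(f(\phi))$ are both at most $C\vartheta\,\mathsf{D}(\phi)+C_T$. Multiplication by $e^{\ii z|y|^2/2}$ is bounded for the norm $\mathsf{D}+\mathsf{S}$. Also $\mathsf{S}(f(\phi))\le C\,\mathsf{S}(\phi)$ by Moser's product inequality, since $\phi$ and $\phi'$ are bounded. Hence
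\begin{equation}
\mathsf{D}(\phi)=\mathsf{S}(\psi)\le C\bigl[\mathsf{D}(f(\phi))+\mathsf{S}(\phi)\bigr]\le C\vartheta\,\mathsf{D}(\phi)+C_T,
\end{equation}
with $C$ independent of~$\vartheta$. Thus $\mathsf{D}(\phi)$ and $\mathsf{S}(\phi)$ are bounded for every~$m$, and $\phi$ and $\psi$ are bounded in Schwartz space. It follows that the densities $\nu$ and $\sigma$ have bounded derivatives of all orders on the line. These two densities describe one measure in the charts $x$ and $-1/x$, which cover~$\TT$, so we have the asserted smoothness.

For the lower bounds it suffices by compactness to consider $\eta=0$. The support of $\nu_E$ is mapped into itself by $x\mapsto-1/(E+Kx)$. For transcendental $E$ in the band this map is conjugate to an irrational rotation, so the support is all of~$\TT$, as observed in~\cite{BCS26}. The density $\nu_E$ is therefore positive on a dense open set, and so the convolution $\sigma_E$ is positive on the whole line. Then $x^2\nu_E(x)\to\sigma_E(0)>0$ at infinity, and convolution preserves a lower bound of this form. So $\sigma_E$ is bounded below by a multiple of $\Cau_\ii$. This proves~(a).

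\subsection{Linear stability}
By (a) we have $\lambda(y)+|\lambda'(y)|\le C\jb{y}^{-2}$. We claim that
\begin{equation}
\Lip(LF)\le C\Lip F,\qquad\Lip(L^2F)\le C\sup|F|,\qquad\sup|L^2F|\le C\,\Cau_\ii(|F|).
\label{eq:Lbounds}
\end{equation}
The first bound holds because $\Lip F$ is comparable to $\sup\jb{x}^2|F'(x)|$, and the convolution of $\jb{x}^{-2}$ with itself is $\Ord(\jb{x}^{-2})$. For the second, note that $|(LF)'|\le C\sup|F|$. So $s\mapsto LF(-1/s)$ is the sum of a bounded function supported in $[-2,2]$ and a function with derivative $\Ord(\jb{s}^{-2})$. In the convolution with $\lambda$ we differentiate $\lambda$ for the first piece and the function for the second. For the third, use $|LF(-1/s)|\le C\,\Cau_\ii(|F|)$ when $|s|\ge1$, and $\Cau_\ii(|LF|)\le C\,\Cau_\ii(|F|)$ for the part $|s|<1$.

Thus $L^2$ has a bounded kernel with respect to~$\Cau_\ii$. As $z\to E$ in a cone the kernels converge in~$L^1$, and hence $L^2$ converges in Hilbert--Schmidt norm. If $F$ is in the Hardy space of~$\TT$ then, for $w\in\HH$,
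\begin{equation}
LF(w)=\sum_kkq_k\,\Ex F\Bigl({-1\over z+w+g_1+\dots+g_{k-1}}\Bigr).
\label{eq:Lhol}
\end{equation}
So $L$ preserves the Hardy space, and its restriction is holomorphic in~$z$. The regularized Fredholm determinant $D(z)=\det_2(I-L^2)$ of the restriction is then holomorphic on~$\HH$. At almost every $E$ in the band its nontangential limit is the corresponding determinant at~$E$.

This function is not identically zero. Suppose that $\eta^2>\bar q$ and $L^2F=F$. The maps of $w$ in Eq.~\eqref{eq:Lhol} have derivative at most $\eta^{-2}$, and they preserve the compact set $\{|w|\le1/\eta,\ \Im w\ge a\}$ for small $a>0$. On this set $\sup|F'|\le\bar q^2\eta^{-4}\sup|F'|$. So $F$ is constant, and then $F=\bar q^2F$ vanishes.

By Privalov's uniqueness theorem, a nonzero holomorphic function cannot have nontangential limit zero on a set of positive measure. It also has only countably many zeros. So for almost every $E$ we have $D(E+\ii\eta)\ne0$ for all $\eta\ge0$.

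At such points $I-L$ is invertible on $C(\TT)$. Indeed $L^2$ is compact by Eq.~\eqref{eq:Lbounds}, so it is enough to exclude real solutions of $F=LF$. A solution is Lipschitz, and is therefore the real part of a holomorphic $F_+$ that is continuous up to the boundary. Then $F_+-LF_+$ is an imaginary constant, which we can remove by adding an imaginary constant to $F_+$, since $L1=\bar q\ne1$. Now $D\ne0$ gives $F_+=0$.

The operator $L$ is norm continuous in $\eta\in[0,\eta_*]$, so the inverse is uniformly bounded. Given $F$ with $|F|\le1$ and $\Lip F\le1/r$, the function $Q=(I-L)^{-1}F$ satisfies $Q=F+LF+L^2Q$. Hence $|Q|\le C$ and $\Lip Q\le C/r$. Since $\delta(F)=(\delta-\delta L)(Q)$, this and Eq.~\eqref{eq:Lbounds} prove~(b).

\section{Messages on a finite network}
\label{sec:finite}
From now on we fix $\kappa$ and an energy $E$ as in Proposition~\ref{prop:tree}, and all estimates are uniform in $n^{-1+\kappa}\le\eta\le\eta_*$. We use three parameters,
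\begin{equation}
\eps=e^{-\sqrt{\log n}},\qquad\theta=\eps^{1/100},\qquad\ell=\lceil\log^2n\rceil.
\end{equation}
A quantity is \defn{negligible} if it is $\Ord(n^{-c})$ for some $c>0$. Thus $1/n\eta$ is negligible, and a negligible quantity stays so when multiplied by any fixed power of $1/\eps$ or~$\ell$.

\subsection{Leads}
We allow networks with unpaired stubs. An unpaired stub carries a value $w\in\HH$, which contributes $-w$ to the diagonal entry of its node, exactly as an incoming message would. A stub with value $\ii$ is a \defn{lead}. To \defn{cut} an edge is to remove it and make both of its stubs leads. If $H$ is the resulting matrix then $\Gamma=(H-z)^{-1}$ is symmetric, and
\begin{equation}
\Im\jb{\xi,\Gamma\xi}=\sum_v(\eta-\Im H_{vv})\,|(\Gamma\xi)_v|^2.
\end{equation}
Hence, for any node $a$ and any set $U$ of nodes carrying leads,
\begin{equation}
\sum_v|\Gamma_{av}|^2\le{\Im\Gamma_{aa}\over\eta},\qquad
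\|\Gamma_{aU}\|^2\le\Im\Gamma_{aa},\qquad\|\Gamma_{UU}\|\le1.
\label{eq:ward}
\end{equation}

\begin{lemma}
\label{lem:cut}
Let $\Gamma^B$ be the resolvent after cutting a set $B$ of edges, and let $U=U(B)$ be the set of their endpoints.

(a) For all nodes $a$ and $a'$,
\begin{equation}
|\Gamma^B_{aa'}-\Gamma_{aa'}|\le C\|\Gamma_{aU}\|\|\Gamma_{a'U}\|,\qquad
\|\Gamma^B_{aU}\|\le C\|\Gamma_{aU}\|.
\end{equation}
If $U$ is random and contains each node with probability at most $\alpha$, then $\Ex\|\Gamma_{aU}\|^2\le\alpha\Im\Gamma_{aa}/\eta$.

(b) Let $H$ and $\tilde H$ differ in at most $m$ entries. Let $B$ range over sets of edges common to both, of bounded size, such that each node lies in boundedly many $U(B)$. Then $\sum_B\|\Gamma^B_{UU}-\tilde\Gamma^B_{UU}\|\le Cm/\eta$.
\end{lemma}

\begin{pf}
Cutting adds to $H$ a matrix $V$ of bounded norm supported on~$U$. Part~(a) follows from Eq.~\eqref{eq:ward} and the identities $\Gamma^B=\Gamma-\Gamma V\Gamma^B=\Gamma-\Gamma V\Gamma+\Gamma V\Gamma^BV\Gamma$. For~(b) we have $\Gamma^B-\tilde\Gamma^B=(I-\Gamma^BV)(\Gamma-\tilde\Gamma)(I-V\tilde\Gamma^B)$, so each term is at most $C\|(\Gamma-\tilde\Gamma)_{UU}\|$. The sum is therefore at most a constant times the trace norm of $\Gamma-\tilde\Gamma$, a matrix of rank at most $m$ and norm at most $2/\eta$.
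\end{pf}

To define the message at a stub $s$ of $\cG$, cut its edge and let $\gamma_s$ be the diagonal entry of the resolvent at~$v(s)$. Define $g_s\in\HH$ by $\gamma_s=g_s/(1-\ii g_s)$, so that $g_s$ is the same entry with the lead at $s$ switched off. Euclidean distances between the $\gamma$'s are comparable to chordal distances between the $g$'s. The empirical counterpart of $\nu$ is
\begin{equation}
\hat\nu={1\over N}\sum_s\Cau_{g_s}.
\end{equation}
Under $\Cau_g$ the median of $|x|$ is $|g|$, so the fraction of stubs with $|g_s|>R$ is at most $2\hat\nu(|x|\ge R)$.

We also need the reverse operation, which we call \defn{gluing}. Take leads at distinct nodes $U=\{a_1,\ldots,a_k\}$ and replace them by edges to a new node~$u$, which itself carries one lead. Put $M=\Gamma_{UU}$, $V=\ii I+\mathbf{1}\mathbf{1}^T/(z+\ii)$, and $X=(I+VM)^{-1}$. By the Schur complement formula, for any old node~$o$ the new resolvent satisfies
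\begin{equation}
\Gamma'_{oo}=\Gamma_{oo}-\Gamma_{oU}XV\Gamma_{Uo},\qquad
\Gamma'_{ou}={\Gamma_{oU}X\mathbf{1}\over z+\ii},\qquad
\Gamma'_{uu}=-{1\over z+\ii}+{\mathbf{1}^TMX\mathbf{1}\over(z+\ii)^2}.
\label{eq:glue}
\end{equation}
If $M=\diag(\gamma_j)$ with $\gamma_j=g_j/(1-\ii g_j)$, then $\Gamma'_{uu}=-1/(z+\ii+\sum_jg_j)$, as in message passing.

\begin{lemma}
\label{lem:glue}
Suppose that $M$ differs negligibly from $\diag(\gamma_j)$, and that $|g_j|\le\eps^{-2}$ for all but at most one~$j$. Then $\|X\|$ is at most a fixed power of $1/\eps$, and $X$ differs negligibly from its value at $\diag(\gamma_j)$. The same holds with $z+\zeta$ in place of $z$ in~$V$, if $\zeta\in\HH$ and $|\zeta|\le1/\eps$.
\end{lemma}

\begin{pf}
For diagonal $M$ we have $\det(I+VM)=(z+\ii+\sum_jg_j)/[(z+\ii)\prod_j(1-\ii g_j)]$. The numerator has modulus at least one, and at least $\max_j|g_j|-C\eps^{-2}$. So the determinant is bounded below by a power of~$\eps$. The entries of $I+VM$ are bounded, and the claims follow.
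\end{pf}

\subsection{Switchings}
To \defn{switch} a stub $s$ with a stub $t$ is to replace the edges $\{s,\bar s\}$ and $\{t,\bar t\}$ by $\{s,t\}$ and $\{\bar s,\bar t\}$. We call $\{\bar s,\bar t\}$ the \defn{spare edge}.

Consider a sequence of switchings $(s_j,t_j)$ in which the $t_j$ are independent uniform stubs. The stub $s_j$, and the decision to stop, may depend on the earlier $t$'s and on auxiliary randomness independent of~$\cG$. Restrict to the event that the edges of $\cG$ involved are all distinct, and let $\cG^*$ be the final network. Given the auxiliary randomness, one can recover the pairs $(s_j,t_j)$ in turn from~$\cG^*$. So the map
\begin{equation}
(\cG,t_1,t_2,\ldots)\mapsto(\cG^*,\bar s_1,\bar s_2,\ldots)
\end{equation}
is injective. This gives the following \defn{switching principle}. The law of $(\cG^*,\bar s_1,\bar s_2,\ldots)$ on this event is dominated by the law of a uniformly random network together with independent uniform stubs. In other words, as seen from $\cG^*$ the spare edges are placed at random.

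\subsection{Approximate message passing}
\begin{proposition}
\label{prop:approx}
There is $c>0$ such that, for each $\eta$, outside an event of negligible probability,
\begin{equation}
\|\hat\nu-\cT\hat\nu\|_r\le C\hat\nu(|x|\ge\eps^{-2})^2+n^{-c}/r\qquad\mbox{for all }0<r\le1.
\label{eq:approx}
\end{equation}
For $\eta=\eta_*$, moreover, $\|\hat\nu-\nu\|_1$ is negligible outside such an event.
\end{proposition}

\begin{pf}
For a stub $s$, let $s_1,\ldots,s_k$ be the other stubs at $v(s)$. Cut all edges at $v(s)$ and let $M_s$ be the block of the resolvent at the nodes $v(\bar s_1),\ldots,v(\bar s_k)$. Then $\gamma_s$ is obtained from $M_s$ by the last formula in Eq.~\eqref{eq:glue}. We may ignore nodes with self-loops or multiple edges, whose expected number is bounded. Let $\Lambda=\diag(\gamma_{t_1},\ldots,\gamma_{t_k})$, where $s$ and the $t_j$ are independent uniform stubs. We first show that $M_s$ and $\Lambda$ have nearly the same law given~$\cG$.

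Switch each $s_j$ with $t_j$ to obtain $\cG^*$. Cutting the edges of $\cG$ at $v(s)$ and at all the $t_j$ gives the same network as cutting the edges of $\cG^*$ at $v(s)$ together with the spare edges. Let $M$ be the block of its resolvent at the nodes $v(t_j)$. By Lemma~\ref{lem:cut}(a) and the switching principle, $\Ex\|M-M_s(\cG^*)\|\le C/n\eta$. Next apply the lemma, for each $j$, to $\cG$ with only the edge of $t_j$ cut. The remaining cuts are at random places, so $\Ex\|M-\Lambda\|\le C(n\eta)^{-1/2}$.

Let $F$ be a function of matrices, bounded by one and with Lipschitz constant $\beta\ge1$. Put $W(\cG)=\Ex[F(M_s)-F(\Lambda)\mid\cG]$. By Lemma~\ref{lem:cut}(b), $|W(\cG^*)-W(\cG)|\le C\beta/n\eta$. The pairs $(\cG,s)$ and $(\cG^*,s)$ have the same law up to an error $\Ord(1/n)$, so
\begin{equation}
\Ex W^2=\Ex\bigl[W(\cG^*)F(M_s(\cG^*))-W(\cG)F(\Lambda)\bigr]+\Ord(1/n)\le C\beta(n\eta)^{-1/2}.
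\end{equation}
The matrices lie in a bounded set of bounded dimension. Apply the estimate to a partition of unity whose mesh is a sufficiently small power of~$1/n$. It shows that, outside an event of negligible probability, the conditional laws of $M_s$ and $\Lambda$ can be coupled at negligible mean distance.

In this coupling, Lemma~\ref{lem:glue} shows that $g_s$ is at negligible chordal distance from $-1/(z+\sum_jg_{t_j})$, apart from a negligible probability, unless two of the $|g_{t_j}|$ exceed $\eps^{-2}$. The law of $k$ differs negligibly from~$q$. This gives Eq.~\eqref{eq:approx}.

If $\eta=\eta_*$ then all messages are bounded by $1/\eta_*$, and the map in Eq.~\eqref{eq:mp} has Lipschitz constant $\eta_*^{-2}$ in each variable. So the Wasserstein distance $w$ between the empirical law of the $g_s$ and the law of $g$ is at most $K\eta_*^{-2}w=w/4$ plus a negligible term.
\end{pf}

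\section{Moving a lead}
\label{sec:lead}
We now turn coarse information about $\hat\nu$ into a lower bound at fine resolution. We need the bound for two observables of the network,
\begin{equation}
\varphi=\pi\rho_n(z)\qquad\mbox{and}\qquad
\varphi={1\over N}\sum_s\Im{1\over g_s^{-1}-\zeta}=\pi(\hat\sigma*\Cau_\zeta)(0).
\label{eq:obs}
\end{equation}
Here $\hat\sigma$ is the image of $\hat\nu$ under inversion, $|\zeta|\le1/\eps$, and $\Im\zeta=\eps^{90}$. Their predicted values are $\varphi_0=\pi\rho(z)$ and $\varphi_0=\pi(\sigma*\Cau_\zeta)(0)$, which are bounded by Proposition~\ref{prop:tree}(a).

Each observable is the average of $\Im G_{oo}$ over a random root~$o$. In the first case $o$ is a uniform node and $G$ is the resolvent of~$\cG$. In the second, $o=v(s)$ for a uniform stub~$s$, and $G$ is the resolvent after we cut the edge of $s$ and give $s$ the value~$\zeta$. In either case $o$ has at least two paired stubs.

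\begin{proposition}
\label{prop:lead}
For each of these observables, the probability that $\|\hat\nu-\nu\|_1\le\eps$ and $\varphi<\varphi_0-3\sqrt\theta$ is negligible, uniformly in $\zeta$.
\end{proposition}

The proof uses two lemmas, one about where the lead ends up and one about a single move.

\subsection{Nonbacktracking walks}
A nonbacktracking random walk starts across the edge of a given stub, and leaves each node it reaches by a uniformly chosen stub other than the one by which it arrived. Let $u_\ell$ be the node reached after $\ell$ steps and put $\omega(v)=\Prob(u_\ell=v\mid\cG)$.

\begin{lemma}
\label{lem:walk}
$\Prob\bigl(\omega(u_\ell)>n^{-1+\kappa/2}\bigr)=\Ord(n^{-2})$.
\end{lemma}

\begin{pf}
Fix an integer $m$. Run $m$ independent walks one after another, revealing the pairing only as needed. Call a step a collision if it reveals an edge leading to a node already visited. The probability of at least $m-1$ collisions is at most $(C\ell^2/n)^{m-1}$.

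Suppose there are fewer, and that all the walks end at the same node. Then some walk other than the first has no collision. If this walk ever left the revealed graph it would visit only new nodes from then on. So it stays in the graph revealed by the earlier walks. That graph has at most $m+1$ leaves and fewer than $m$ independent cycles, and hence at most $3m$ nodes of degree three or more. Each of its other nodes has an unrevealed stub.

Since all degrees are at least three, the nonbacktracking walk is irreducible on each component. So unless the component has at most $3m$ nodes, from any position an unrevealed stub can be reached in a bounded number of steps. The walk then stays for $\ell$ steps with probability $\Ord(e^{-c\ell})$. Finally, every component has at least two independent cycles, so the component of the start has at most $3m$ nodes with probability $\Ord(n^{-2})$.

Off this last event, the mean of $\omega(u_\ell)^{m-1}$, which is the probability that all walks end together, is at most $(C\ell^2/n)^{m-1}$. Markov's inequality with $m$ large completes the proof.
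\end{pf}

\subsection{A nearly invariant weight}
Let $R=\theta^{-3}$, and let $\hat\nu_R$ be the part of $\hat\nu$ contributed by stubs with $|g_s|\le R$. For a signed measure $\alpha$, let $P\alpha$ be the image under inversion of
\begin{equation}
\sum_kq_k\,\alpha*\Cau_z*\hat\nu_R^{*(k-1)}.
\label{eq:P}
\end{equation}
Let $\chi$ be a smooth cutoff, obtained by rescaling a fixed one, that vanishes for $|x|\le\theta$ and equals one for $|x|\ge2\theta$. With $C_0$ a large constant, define the signed measures
\begin{equation}
\alpha_j=(\chi-a_j)\,\nu,\qquad a_j=\theta(1-C_0\theta)^j,\qquad0\le j\le\ell.
\end{equation}
Since $\ell\theta\to0$ we have $\theta/2\le a_j\le\theta$. The small negative part of $\alpha_j$ will absorb our errors.

\begin{lemma}
\label{lem:P}
If $\|\hat\nu-\nu\|_1\le2\eps$ then $P\alpha_{j+1}\ge(1-C\theta)\alpha_j+\frac12\theta^2\nu$ for $0\le j<\ell$.
\end{lemma}

\begin{pf}
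The density of $\nu$ on $\TT$ is bounded, so the distribution functions of $\hat\nu$ and $\nu$ differ by $\Ord(\sqrt\eps)$. Those of $\hat\nu_R$ and $\nu$ then differ by $\Ord(\theta^3)$. Integration by parts gives, for any density $\xi$ and $m\le K$,
\begin{equation}
\sup\bigl|\xi*(\hat\nu_R^{*m}-\nu^{*m})\bigr|\le C\theta^3\int|\xi'|,
\label{eq:parts}
\end{equation}
and the same with $\hat\nu$ and $\sqrt\eps$ in place of $\hat\nu_R$ and $\theta^3$. Recall that $\sigma(s)$ is comparable to $\jb{s}^{-2}$.

For $\alpha=\chi\nu$, the density of~\eqref{eq:P} at $s$ is therefore at least $\sigma(s)-C\theta\jb{s}^{-2}-C\theta^3$. This is at least $(1-C\theta)\sigma(s)$ for $|s|\le1/\theta$, and for other $s$ we have $\chi(-1/s)=0$. Thus $P(\chi\nu)\ge(1-C\theta)\chi\nu$.

For $\alpha=\nu$ we use $\hat\nu_R\le\hat\nu$. The density of~\eqref{eq:P} is at most $\sigma(s)+C\sqrt\eps$, which is at most $(1+C\theta)\sigma(s)$ for $|s|\le\theta^{-10}$. To treat larger~$s$, note that the density of $\nu*\Cau_w$ at $s$ is $\pi^{-1}\Im\,\ii\int_0^\infty e^{-\ii t(s-w)}\phi(t)\,\dd t$. Integrating by parts, we find for $|s|\ge2\jb{w}$ that
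\begin{equation}
\pi s^2(\nu*\Cau_w)(s)=\Im w+\Ex\Im g+\Ord(\jb{w}^2/|s|).
\end{equation}
The measure~\eqref{eq:P} is a mixture of such terms with $|w|\le CR$. So on $|s|\ge\theta^{-10}$, $s^2$ times its density is constant up to $\Ord(\theta^4)$. The same is true of $s^2\sigma(s)$. The bound at $|s|=\theta^{-10}$ thus extends to all~$s$, and $P\nu\le(1+C\theta)\nu$.

For $C_0$ large we have $(1-C\theta)a_j-(1+C\theta)a_{j+1}\ge\theta a_j$. The two bounds then give the lemma.
\end{pf}

\subsection{Proof of Proposition~\ref{prop:lead}}
Fix for now a network $\cG$ with $\|\hat\nu-\nu\|_1\le2\eps$ and at most $\sqrt n$ self-loops. The messages $g_t$ always refer to~$\cG$. We build networks $H_0,\ldots,H_\ell$, each with one \defn{active} lead, at a node~$u_j$.

To obtain $H_0$, choose the root $o=u_0$ as above and cut its remaining edges. Make one of the stubs so freed at $o$, chosen uniformly, the active lead. For each of the others choose a uniform stub~$t$, cut its edge, and join it to~$o$.

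To obtain $H_{j+1}$ from $H_j$, choose a uniform stub $t_0$, let $u_{j+1}=v(t_0)$, and cut all $k+1$ edges at this node. Join $t_0$ to the old active lead. Make one of the other $k$ stubs, chosen uniformly, the new active lead. Then choose uniform stubs $t_1,\ldots,t_{k-1}$, cut their edges, and join them to the remaining stubs of $u_{j+1}$. All other leads are left in place.

The process \defn{fails} if the new node has a self-loop, or if a newly chosen stub is within distance two in $\cG$ of another or of a node involved earlier. Each stage fails with negligible conditional probability.

Let $\Gamma$ be the resolvent of $H_j$ and $u=u_j$. If we change the value of the active lead from $\ii$ to~$w$, the imaginary part of the root entry becomes
\begin{equation}
h_j(w)=\Im\Bigl[\Gamma_{oo}+{\Gamma_{ou}^2\over(w-\ii)^{-1}-\Gamma_{uu}}\Bigr].
\end{equation}
This is a positive harmonic function, continuous up to the boundary, and $\nu(h_j)$ is comparable to $h_j(\ii)=\Im\Gamma_{oo}$. For a real measure $\alpha$ we have
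\begin{equation}
\alpha(h_j)=\Im\bigl[\alpha(\TT)\Gamma_{oo}+\Gamma_{ou}^2\Theta_\alpha(\Gamma_{uu})\bigr],\qquad
\Theta_\alpha(\gamma)=\int{\alpha(\dd x)\over(x-\ii)^{-1}-\gamma}.
\label{eq:Theta}
\end{equation}
Here $\Theta_\alpha$ is a Cauchy integral over the circle $|\gamma-\ii/2|=\frac12$, and $\Gamma_{uu}$ lies inside that circle. By Proposition~\ref{prop:tree}(a), $\Theta_\nu$ is bounded on the closed disk, and the supremum and Lipschitz constant of each $\Theta_{\alpha_j}$ are $\Ord(\theta^{-2})$. So averaging over the value of the lead removes every small denominator.

\textit{One move.} Condition on $H_j$ and put $Y=\Im\Gamma_{oo}$. Given the choices made at the next stage, let
\begin{equation}
T(w)=-{1\over z+w+g_{t_1}+\dots+g_{t_{k-1}}},
\end{equation}
and let $\mathcal{B}$ be the event that $|g_{t_i}|\le R$ for $1\le i<k$. Consider the network after the new cuts have been made but before anything is joined. By Lemma~\ref{lem:cut} and Markov's inequality, outside an event of negligible conditional probability the following hold.
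\begin{itemize}
\item The entry $\Gamma_{oo}$ has changed by a negligible multiple of~$Y$.
\item The change in $\Gamma_{ou}$, and the entries between $o$ and $v(t_1),\ldots,v(t_{k-1})$, are negligible multiples of~$\sqrt Y$.
\item The block at $u,v(t_1),\ldots,v(t_{k-1})$ differs negligibly from $\diag(\Gamma_{uu},\gamma_{t_1},\ldots,\gamma_{t_{k-1}})$.
\end{itemize}
In the last item we use part~(b) of the lemma to compare messages in $H_j$ with messages in~$\cG$.

Joining these nodes to $u_{j+1}$ is a gluing. On $\mathcal{B}$ only the message at $u$ can be large, so Lemma~\ref{lem:glue} applies. If the errors listed above were zero, we would have exactly $h_{j+1}=h_j\circ T$. Since $|\Gamma_{ou}|^2\le Y$, Eqs.~\eqref{eq:glue} and~\eqref{eq:Theta} show that $\alpha_{j+1}(h_{j+1})$ differs from $\alpha_{j+1}(h_j\circ T)$ by a negligible multiple of~$Y$.

On $\mathcal{B}$, Harnack's inequality gives $|\alpha_{j+1}(h_j\circ T)|\le Ch_j(T(\ii))\le CR^2Y$. So events of negligible probability, and the negligible difference between $q$ and the law of~$k$, also cost only a negligible multiple of~$Y$. Up to such an error, the mean of $\alpha_{j+1}(h_j\circ T)\mathbf{1}_{\mathcal{B}}$ is $(P\alpha_{j+1})(h_j)$. The term $\frac12\theta^2\nu(h_j)$ supplied by Lemma~\ref{lem:P} exceeds all these errors.

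Let $Z_j$ be the positive part of $\alpha_j(h_j)$, set to zero if the process has failed. We have shown that
\begin{equation}
\Ex[Z_{j+1}\mid\cG,H_0,\ldots,H_j]\ge(1-C\theta)Z_j.
\end{equation}

\textit{The first stage.} The same argument applies to $H_0$, with $o$ as the glued node. Let $m\ge2$ be the number of stubs freed at~$o$, and put $\zeta=0$ for the first observable. On the event that the $m-1$ chosen messages are bounded by~$R$, the mean of $\alpha_0(h_0)$ given $m$ is, up to negligible errors and exceptions,
\begin{equation}
\pi\bigl(\alpha_0*\Cau_{z+\zeta}*\hat\nu_R^{*(m-1)}\bigr)(0).
\end{equation}
By Eq.~\eqref{eq:parts} we may replace $\hat\nu_R$ by $\nu$ at a cost $\Ord(\theta^3)$. Since $\nu$ has a bounded density, we may then replace $\alpha_0$ by $\nu$ at a cost $\Ord(\theta)$. Averaging over $m$ gives $\Ex[Z_0\mid\cG]\ge\varphi_0-C\theta$. Hence, for large~$n$,
\begin{equation}
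\Ex[Z_\ell\mid\cG]\ge\varphi_0-C\ell\theta\ge\varphi_0-\sqrt\theta.
\label{eq:Zell}
\end{equation}

\textit{Removing the leads.} Each join above is a switching whose spare edge has been left cut. If the process does not fail, these switchings produce an ordinary network~$\cG^*$. We recover $H_\ell$ from $\cG^*$, with its root, by cutting the $\Ord(\ell)$ spare edges and the edge of the last active lead. Let $U$ be the set of endpoints of these edges, and let $G$ now refer to~$\cG^*$. By Eq.~\eqref{eq:Theta} and Lemma~\ref{lem:cut}(a),
\begin{equation}
Z_\ell\le\nu(h_\ell)\le\min\bigl(1/\eta,\ \Im G_{oo}+C\|G_{oU}\|^2\bigr).
\end{equation}

Now let $\cG$ be random. By the switching principle, we may bound the mean of the right-hand side as if $\cG^*$ were uniform, the spare edges were independent and uniform, and $u_0,\ldots,u_\ell$ were a nonbacktracking random walk on~$\cG^*$. The exceptional event of Lemma~\ref{lem:walk} contributes $\Ord(n^{-2}/\eta)=\Ord(1/n)$. Off that event, given $\cG^*$ and the root, each node belongs to $U$ with probability $\Ord(n^{-1+\kappa/2})$. So the mean of $\|G_{oU}\|^2$ there is at most $Cn^{-\kappa/2}\Im G_{oo}$. Therefore, for any set $\cA$ of networks,
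\begin{equation}
\Ex[Z_\ell;\ \cG^*\in\cA]\le(1+Cn^{-\kappa/2})\,\Ex[\varphi;\ \cG\in\cA]+\Ord(1/n).
\label{eq:remove}
\end{equation}

\textit{From means to probabilities.} We may assume $\varphi_0>3\sqrt\theta$. Passing from $\cG$ to $\cG^*$ changes $\varphi$ and $\|\hat\nu-\nu\|_1$ by at most some $\tau=n^{-c}$. For $\rho_n$ this holds because the resolvent changes by $\Ord(\ell/\eta)$ in trace norm. For the other quantities it follows from Lemma~\ref{lem:cut}(b), since the summand in Eq.~\eqref{eq:obs} is a Lipschitz function of $\gamma_s$ with constant a power of~$1/\eps$. For integers $0\le i\le\eps/\tau$ let
\begin{equation}
\cA_i=\bigl\{\|\hat\nu-\nu\|_1\le\eps+i\tau,\ \ \varphi<\varphi_0-3\sqrt\theta+i\tau\bigr\}.
\end{equation}
Then $\cG\in\cA_i$ implies $\cG^*\in\cA_{i+1}$. There are more than $\sqrt n$ self-loops with probability $\Ord(n^{-1/2})$. So Eqs.~\eqref{eq:Zell} and~\eqref{eq:remove} give
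\begin{equation}
(\varphi_0-\sqrt\theta)\,\Prob(\cA_i)\le(\varphi_0-2\sqrt\theta)\,\Prob(\cA_{i+1})+\Ord(n^{-1/2}).
\end{equation}
Iterating, and using that $\varphi_0$ is bounded, we get $\Prob(\cA_0)\le\exp(-c\sqrt\theta\,\eps/\tau)+\Ord(n^{-1/2}/\theta)$. This is negligible, and Proposition~\ref{prop:lead} is proved.

\section{Descent to small widths}
\label{sec:descent}
It remains to verify the hypothesis $\|\hat\nu-\nu\|_1\le\eps$. We do so by showing that it improves itself. Write $\Delta(r)=\|\hat\nu-\nu\|_r$.

\begin{lemma}
\label{lem:improve}
For each $\eta$, the probability that $C\eps^4<\Delta(1)\le\eps$ is negligible.
\end{lemma}

\begin{pf}
Assume $\Delta(1)\le\eps$. We first obtain a weaker bound at a much finer resolution. Put $r_0=\eps^{90}$, and apply Proposition~\ref{prop:lead} with $\zeta=-x+\ii r_0$ for all $x$ in a grid of mesh $r_0^3$ in $|x|\le\theta^{-1/4}$. Densities smoothed by $\Cau_{\ii r_0}$ have Lipschitz constant at most $r_0^{-2}$. So outside an event of negligible probability,
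\begin{equation}
\hat\sigma*\Cau_{\ii r_0}\ge\sigma*\Cau_{\ii r_0}-C\sqrt\theta\qquad\mbox{on }|x|\le\theta^{-1/4}.
\end{equation}
The two smoothed measures are probability measures, and the second has mass $\Ord(\theta^{1/4})$ outside this interval. They therefore differ by $\Ord(\theta^{1/4})$ in total variation. The smoothing moves a probability measure by $\Ord(\eps)$ at resolution $\eps^{88}$, so
\begin{equation}
\Delta(\eps^{88})\le C\eps^{1/400}.
\label{eq:fine}
\end{equation}

Next we show that the error can be squared at the price of some resolution. Let $\eps^{80}\le r\le1$ and $r'=\eps^8r$. By Kantorovich duality there is a coupling of $x\sim\hat\nu$ and $x'\sim\nu$ in which their distance exceeds $r'$ with probability at most $\Delta(r')$. Let $\xi$ be the law of the variable that equals $x$ in that case and $x'$ otherwise. Then $\xi-\nu$ has total variation at most $2\Delta(r')$, and $\xi$ is obtained from $\hat\nu$ by moving every point by at most~$r'$.

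Since $\cT$ is a polynomial, $\cT\xi-\nu-(\xi-\nu)L$ has total variation $\Ord(\Delta(r')^2)$. By Proposition~\ref{prop:tree}(b), $\|(\hat\nu-\xi)L\|_r\le C\eps^8$. A sum of boundedly many real numbers, at most one of which exceeds $2\eps^{-2}$ in modulus, has chordal Lipschitz constant $\Ord(\eps^{-4})$ in each of them. Hence
\begin{equation}
\|\cT\hat\nu-\cT\xi\|_r\le C\eps^4+C\bigl[\hat\nu(|x|\ge\eps^{-2})+\eps^2\bigr]^2,
\end{equation}
where the term $\eps^2$ accounts for the variable with law~$\Cau_z$. Also $\hat\nu(|x|\ge\eps^{-2})\le\Delta(r')+C\eps^2$. Together with Eq.~\eqref{eq:approx}, these bounds show that $\delta=\hat\nu-\nu$ satisfies $\|\delta-\delta L\|_r\le C\Delta(r')^2+C\eps^4$. Proposition~\ref{prop:tree}(b) then gives
\begin{equation}
\Delta(r)\le C\Delta(\eps^8r)^2+C\eps^4.
\end{equation}
Apply this eleven times, starting from Eq.~\eqref{eq:fine}. As $2^{11}/400>4$, we obtain $\Delta(1)\le C\eps^4$.
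\end{pf}

\noindent\textit{Proof of Theorem~\ref{thm:lower}.}
Consider the widths $\eta_*(1-\eps^2)^j$ that are at least $n^{-1+\kappa}$. There are at most $\eps^{-3}$ of them. So outside an event of negligible probability, none of the exceptional events of Lemma~\ref{lem:improve} and Proposition~\ref{prop:lead} (for the first observable) occurs at any of them.

The densities of $\hat\nu$ and $\nu$ at each point are positive harmonic functions of~$z$, as are $\rho_n$ and~$\rho$. By Harnack's inequality they change by a factor $1+\Ord(\eps^2)$ between consecutive widths. At $\eta_*$ we have $\Delta(1)\le\eps$ by Proposition~\ref{prop:approx}. If $\Delta(1)\le\eps$ at one width, then $\Delta(1)\le C\eps^4$ there, and so $\Delta(1)\le C\eps^2\le\eps$ at the next. Thus $\Delta(1)\le\eps$ at all of them. Proposition~\ref{prop:lead} now gives $\rho_n(z)\ge\rho(z)-C\sqrt\theta$ at these widths, and Harnack's inequality extends it to those in between. Since $\sqrt\theta=e^{-\sqrt{\log n}/200}$, the theorem follows.\hfill$\square$\medskip

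\noindent\textit{Proof of Theorem~\ref{thm:law}.}
Put $\eta'=n^{-\kappa/2}\eta_n$. By Theorem~\ref{thm:lower}, with $\kappa/2$ in place of~$\kappa$, and dominated convergence,
\begin{equation}
\Ex\int\bigl[\rho(E)-\rho_n(E+\ii\eta')\bigr]_+\,\dd E\to0.
\end{equation}
Convolving both functions with $J_n(x)=J(x/\eta_n)/\eta_n$ does not increase this integral. Moreover $J_n*\rho-\rho$ and $J_n*\Cau_{\ii\eta'}-J_n$ tend to zero in~$L^1$, the latter because $\eta'/\eta_n\to0$. This proves the first limit in Eq.~\eqref{eq:law}.

The measures $\hat\rho_n\,\dd E$ converge weakly to $\mu$ in probability, so $\int_B\hat\rho_n\le\mu(B)+o(1)=\int_B\rho+o(1)$ in probability. The second limit follows from $|\hat\rho_n-\rho|=(\hat\rho_n-\rho)+2(\rho-\hat\rho_n)_+$.

The singular part of $\mu$ lives on a null set, so $B$ can be chosen to fill all but an arbitrarily small length of the band. Taking $J$ to be the indicator of $[-1,0]$, and using that $\rho>0$ almost everywhere in the band, gives the statement about Eq.~\eqref{eq:count}.\hfill$\square$

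\section{Example}
\label{sec:example}
The main example of~\cite{NZN19} has equal numbers of nodes of degrees 5 and~10. Here $K=9$ and the band is $(-6,6)$. Take windows of width $n^{-0.99}$. Theorem~\ref{thm:law} says that for large~$n$, at all but a vanishing fraction of energies, the window at $E$ contains $(1+o(1))\,n^{0.01}\rho(E)$ eigenvalues, with $\rho$ given by Eq.~\eqref{eq:rho}. A direct count of closed walks would need walks of length about $n^{0.99}$ to resolve such a window, in a network whose diameter is of order~$\log n$.

The statement includes the energies between the edge predicted by the degree-based approximation of~\cite{NZN19}, which lies below $5.609$, and the true edge at~$6$. That approximation gives zero density there, and one expects the true density to be very small, so $n$ may have to be very large before the asymptotic behavior appears. We do not need to know whether the eigenvectors in this region are localized.

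\section{Conclusions}
\label{sec:concs}
We have shown that, for configuration model networks with bounded degrees of at least three, the message passing prediction for the spectral density remains correct at resolution $n^{-1+\kappa}$ for every $\kappa>0$. It holds as a lower bound at almost every fixed energy, and as an asymptotic equality outside a set of energies of vanishing length.

Two limitations should be stressed. First, we have not proved an upper bound at a prescribed energy. Our argument discards the rare moves at which the lead meets a large message. This is harmless for a lower bound, but an upper bound would have to show that these moves do not hide an excess of localized eigenvalues. Second, we have excluded unbounded degrees and nodes of degree one or two, and with them the Poisson and power-law networks considered in~\cite{NZN19}. Low degrees destroy the double zero of $f$ on which Section~\ref{sec:tree} relies. The moving lead itself needs only a sufficiently regular weight that is nearly invariant, and it would be interesting to construct one for those networks.

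\begin{thebibliography}{99}

\bibitem{DGMS03}
S.~N. Dorogovtsev, A.~V. Goltsev, J.~F.~F. Mendes, and A.~N. Samukhin, Spectra of complex networks. \textit{Phys. Rev. E} \textbf{68}, 046109 (2003).

\bibitem{Kuhn08}
R.~K\"uhn, Spectra of sparse random matrices. \textit{J. Phys. A} \textbf{41}, 295002 (2008).

\bibitem{RCKT08}
T.~Rogers, I.~P\'erez Castillo, R.~K\"uhn, and K.~Takeda, Cavity approach to the spectral density of sparse symmetric random matrices. \textit{Phys. Rev. E} \textbf{78}, 031116 (2008).

\bibitem{NZN19}
M.~E.~J. Newman, X.~Zhang, and R.~R. Nadakuditi, Spectra of random networks with arbitrary degrees. Preprint arXiv:1901.02029 (2019).

\bibitem{EKYY13}
L.~Erd\H{o}s, A.~Knowles, H.-T. Yau, and J.~Yin, Spectral statistics of Erd\H{o}s--R\'enyi graphs I: Local semicircle law. \textit{Ann. Probab.} \textbf{41}, 2279--2375 (2013).

\bibitem{HKM19}
Y.~He, A.~Knowles, and M.~Marcozzi, Local law and complete eigenvector delocalization for supercritical Erd\H{o}s--R\'enyi graphs. \textit{Ann. Probab.} \textbf{47}, 3278--3302 (2019).

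\bibitem{AC15}
B.~Adlam and Z.~Che, Spectral statistics of sparse random graphs with a general degree distribution. Preprint arXiv:1509.03368 (2015).

\bibitem{BHY19}
R.~Bauerschmidt, J.~Huang, and H.-T. Yau, Local Kesten--McKay law for random regular graphs. \textit{Commun. Math. Phys.} \textbf{369}, 523--636 (2019).

\bibitem{HY24}
J.~Huang and H.-T. Yau, Spectrum of random $d$-regular graphs up to the edge. \textit{Commun. Pure Appl. Math.} \textbf{77}, 1635--1723 (2024).

\bibitem{BL10}
C.~Bordenave and M.~Lelarge, Resolvent of large random graphs. \textit{Random Structures and Algorithms} \textbf{37}, 332--352 (2010).

\bibitem{Bordenave25}
C.~Bordenave, Sparse graphs and their Benjamini--Schramm limits: A spectral tour. Preprint arXiv:2510.10299 (2025).

\bibitem{Salez20}
J.~Salez, Spectral atoms of unimodular random trees. \textit{J. Eur. Math. Soc.} \textbf{22}, 345--363 (2020).

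\bibitem{AB23}
A.~Arras and C.~Bordenave, Existence of absolutely continuous spectrum for Galton--Watson random trees. \textit{Commun. Math. Phys.} \textbf{403}, 495--527 (2023).

\bibitem{BCS26}
E.~Bordiga, G.~Cipolloni, and M.~Salvi, Sharp threshold for the emergence of absolutely continuous spectrum in Galton--Watson trees. Preprint arXiv:2612.26946 (2026).

\bibitem{MD94}
J.~D. Miller and B.~Derrida, Weak-disorder expansion for the Anderson model on a tree. \textit{J. Stat. Phys.} \textbf{75}, 357--388 (1994).

\bibitem{Klein98}
A.~Klein, Extended states in the Anderson model on the Bethe lattice. \textit{Adv. Math.} \textbf{133}, 163--184 (1998).

\bibitem{BKY17}
R.~Bauerschmidt, A.~Knowles, and H.-T. Yau, Local semicircle law for random regular graphs. \textit{Commun. Pure Appl. Math.} \textbf{70}, 1898--1960 (2017).

\bibitem{Chatterjee07}
S.~Chatterjee, Stein's method for concentration inequalities. \textit{Probab. Theory Relat. Fields} \textbf{138}, 305--321 (2007).

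\bibitem{BG13}
C.~Bordenave and A.~Guionnet, Localization and delocalization of eigenvectors for heavy-tailed random matrices. \textit{Probab. Theory Relat. Fields} \textbf{157}, 885--953 (2013).

\bibitem{Wegner81}
F.~Wegner, Bounds on the density of states in disordered systems. \textit{Z. Phys. B} \textbf{44}, 9--15 (1981).

\bibitem{KS80}
H.~Kunz and B.~Souillard, Sur le spectre des op\'erateurs aux diff\'erences finies al\'eatoires. \textit{Commun. Math. Phys.} \textbf{78}, 201--246 (1980).

\end{thebibliography}
\end{document}
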